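# A Short Proof of the Tsitsiklis–Blondel Theorems on the Joint Spectral Radius and the Lyapunov Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two theorems of Tsitsiklis and Blondel. The first says that, unless P = NP, the joint spectral radius of two $\{0,1\}$ matrices cannot be approximated in polynomial time when the accuracy is part of the input. The second concerns the lower spectral radius and the exponential of the largest Lyapunov exponent, with both matrices drawn with positive probability. No algorithm approximates these within a fixed absolute error plus a fixed relative error below one, even for two integer matrices of a suitable fixed size, one of them diagonal. For two $\{0,1\}$ matrices, no polynomial-time algorithm does so unless P = NP. The proofs start from the independent set, satisfiability and Post correspondence problems, and quote no hardness result about matrices.

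## 1. Introduction

Let $\Sigma=(A_0,A_1)$ be a pair of real square matrices of the same size. For a binary word $w=b_1\cdots b_k$, write $A_w=A_{b_1}\cdots A_{b_k}$. The fastest and slowest growth rates of these products are the *joint spectral radius* [RS] and the *lower spectral radius*,

$$
\overline\rho(\Sigma)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k},
\qquad
\underline\rho(\Sigma)=\lim_{k\to\infty}\min_{|w|=k}\|A_w\|^{1/k}.
$$

A probability distribution $P$ on $\{0,1\}$ is *nontrivial* if both letters have positive probability. When the letters are drawn independently from $P$, the *largest Lyapunov exponent* and the *Lyapunov spectral radius* are

$$
\lambda(\Sigma,P)=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|A_{b_1}\cdots A_{b_k}\|,
\qquad
\rho_P(\Sigma)=e^{\lambda(\Sigma,P)},
$$

with $\log 0=-\infty$ and $e^{-\infty}=0$.

For a submultiplicative norm the three limits exist by subadditivity. Since all norms are equivalent, any other norm gives the same limits, and we take $\|A\|$ to be the largest absolute value of an entry of $A$. We have $\underline\rho\le\rho_P\le\overline\rho$. For finite families, $\overline\rho$ equals the generalized spectral radius [BW], so the latter needs no separate treatment.

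Tsitsiklis and Blondel [TB1] proved that approximating $\overline\rho$ is NP-hard. They also proved that $\underline\rho$, $\rho_P$ and all quantities between them cannot be approximated by any algorithm on integer matrices, and are NP-hard to approximate on $\{0,1\}$ matrices. We prove both theorems at the strength stated in [TB1]. (A one-page correction appeared as [TB2]; we have not seen its text.)

The original proof of the first theorem reduces from SAT through a pair of layered graphs, following an idea of [PT], and estimates norms layer by layer. Blondel and Nesterov [BN] used the same construction to exclude time polynomial in $1/\varepsilon$, unless P = NP. They also showed that every fixed relative error $\varepsilon$ is attainable in polynomial time for pairs.

The second theorem is deduced in [TB1] from two results of [BT] on *mortality*, that is, on the existence of a zero product. One is a separate reduction from SAT. The other builds on Paterson's encoding of Post's correspondence problem [P]. To make one matrix diagonal, [TB1] further appeals to the diagonalizability of Paterson's matrices. Leaner reductions for mortality were later given in [HH] and [CHHN]. The latter reaches pairs of size 15, with no requirement that one matrix be diagonal.

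For the first theorem we use a pair of block cyclic matrices whose products can be written down exactly. Applied to a graph $G$ with $n\ge1$ edges and independence number $\alpha(G)$, it gives

$$
\overline\rho(A_0,A_1)=\alpha(G)^{1/(n+1)}.
$$

The same computation shows when the pair is mortal, so one construction serves for both NP-hardness statements.

For undecidability we arrange that the powers of one integer matrix display, in their upper left corner, each of the matrices encoding a correspondence problem. The other matrix of the pair only has to cut out that corner. It is therefore diagonal from the start, and no eigenvalues or eigenvectors are needed. If the correspondence problem is undecidable for $n_p$ pairs of words, we obtain size $3n_p+6$ in place of $6n_p+7$.

Both constructions rest on the identity

$$
RXR=(zXy)\,R\qquad\text{for } R=yz, \tag{1}
$$

where $y$ is a column vector and $z$ is a row vector. From complexity theory we use only that SAT is NP-complete and that computing $\alpha(G)$ is NP-hard [GJ]. Borrowed ideas are identified in the remarks that close each section.

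## 2. Approximating the Joint Spectral Radius

We call $\overline\rho$ *polynomial-time approximable* if some algorithm, given $\Sigma$ with $\overline\rho(\Sigma)>0$ and a rational $\varepsilon>0$, returns a rational $r$ with $|r-\overline\rho(\Sigma)|\le\varepsilon\,\overline\rho(\Sigma)$, in time polynomial in the bit sizes of $\Sigma$ and $\varepsilon$. A family of matrices is *mortal* if some nonempty product of its members is zero.

Let $m,n\ge1$, and suppose that two subsets $Z_j(0),Z_j(1)$ of $\{1,\dots,m\}$ are given for each $j=1,\dots,n$. A choice $x\in\{0,1\}^n$ deletes the elements of $Z_1(x_1),\dots,Z_n(x_n)$. Let $f(x)$ be the number of elements that survive.

**Proposition 1.** *From these sets one can construct, in time polynomial in $m$ and $n$, a pair $\Sigma$ of $\{0,1\}$ matrices such that:*

*(a) if $F=\max f\ge1$, then $\overline\rho(\Sigma)=F^{1/(n+1)}$;*

*(b) $\Sigma$ is mortal if and only if $f(x)=0$ for some $x$.*

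**Proof.** For $1\le j\le n$, let $D_j(b)$ be the $m\times m$ diagonal matrix whose $i$th diagonal entry is $0$ if $i\in Z_j(b)$ and $1$ otherwise. Let $D_0(0)=D_0(1)=J$, the $m\times m$ matrix of ones. By (1),

$$
J\,D_1(x_1)\cdots D_n(x_n)\,J=f(x)\,J. \tag{2}
$$

Put $N=n+1$ and read block indices modulo $N$. Let $A_b$ be the $N\times N$ block matrix with $D_j(b)$ in position $(j,j+1)$, for $j=0,\dots,n$, and zeros elsewhere. Block row $j$ of $A_{b_1}\cdots A_{b_k}$ vanishes outside position $(j,j+k)$, where it contains

$$
D_j(b_1)\,D_{j+1}(b_2)\cdots D_{j+k-1}(b_k).
$$

Take $k=qN+1$ with $q\ge1$, and apply (2) between successive factors $J$. In row $0$ the block begins and ends with $J$ and equals

$$
f(x^1)\cdots f(x^q)\,J. \tag{3}
$$

Here $x^1,\dots,x^q$ are disjoint segments of $b_1\cdots b_k$, so they can be chosen freely. In any other row there are $q$ factors $J$, and the block is a product of $q-1$ values of $f$ and a $\{0,1\}$ matrix $DJD'$, with $D,D'$ diagonal.

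The largest entry among all products of length $qN+1$ is therefore exactly $F^q$ when $F\ge1$. This proves (a).

If $f$ has no zero, (3) shows that no product of length $qN+1$ vanishes, for any $q$. Hence no product vanishes. If $f(x)=0$, then $W=A_0A_{x_1}\cdots A_{x_n}A_0$ has length $N+1$, so it has the same cyclic block pattern as $A_0$. Its block in row $0$ is zero by (3). Each diagonal block of the block diagonal matrix $W^N$ has that block as a factor, so $W^N=0$. This proves (b). ∎

**Theorem 1.** *Unless P = NP, the joint spectral radius is not polynomial-time approximable, even for pairs of $\{0,1\}$ matrices. This remains true if the running time may also depend polynomially on $1/\varepsilon$.*

**Proof.** Let $G$ be a simple graph with vertices $1,\dots,m$ and $n\ge1$ edges. If its $j$th edge is $\{u,v\}$, put $Z_j(0)=\{u\}$ and $Z_j(1)=\{v\}$. Every edge loses an endpoint, so the survivors form an independent set. Conversely, a given independent set survives if each edge deletes an endpoint outside that set. Thus $F=\alpha(G)$, and Proposition 1 gives $\overline\rho(\Sigma)^N=\alpha(G)$, where $N=n+1$.

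Let $r$ approximate $\overline\rho(\Sigma)$ with relative error $\varepsilon=1/(6mN)$. Since $(1-\varepsilon)^N\ge1-N\varepsilon$ and $(1+\varepsilon)^N\le e^{N\varepsilon}\le1+2N\varepsilon$, we have

$$
|r^N-\alpha(G)|\le 2N\varepsilon m=\tfrac13 .
$$

Rounding $r^N$ to the nearest integer yields $\alpha(G)$ in polynomial time. ∎

**Remarks.** 1. Reading one Boolean choice per layer of a cycle is the idea behind the graphs of [PT], [BT] and [TB1], and our pair is a pared-down form of those graphs. The graph of [TB1] counts satisfied clauses, which requires an extra track to collect them. Counting survivors instead makes all layers but one diagonal, and (2) then replaces the norm estimate.

2. Letting each edge choose an endpoint is the device that relates vertex cover to minimum satisfiability; see Marathe and Ravi [MR]. The last sentence of Theorem 1 is Theorem 6 of [BN].

## 3. Approximating the Lower Spectral Radius and the Lyapunov Exponent

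Fix $K>0$ and $0\le L<1$. A *$(K,L)$-approximation algorithm* for a function $\rho$ returns, on each input $\Sigma$, a rational number $\rho^*(\Sigma)$ with

$$
|\rho^*(\Sigma)-\rho(\Sigma)|\le K+L\rho(\Sigma).
$$

An instance of *Post's correspondence problem* consists of pairs of words $(u_1,v_1),\dots,(u_n,v_n)$. A *solution* is a nonempty sequence of indices $i_1,\dots,i_k$ with $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$. After coding letters by blocks of equal length, we may assume that the alphabet is $\{1,2\}$.

**Proposition 2.** *Given an instance with $n$ pairs and an index $h\in\{1,\dots,n\}$, one can construct an integer matrix $B$ of size $3n+6$ with the following property. For $E=\operatorname{diag}(1,1,1,0,\dots,0)$, the pair $(E,B)$ is mortal if and only if the instance has a solution beginning with $h$.*

**Proof.** Write $[u]$ for the integer with decimal expansion $u$, the empty word having value $0$. Distinct words over $\{1,2\}$ have distinct values. Define $M_0=I$ and

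$$
M_i=\begin{pmatrix}10^{|u_i|}&0&0\\0&10^{|v_i|}&0\\ {[u_i]}&[v_i]&1\end{pmatrix}\quad(1\le i\le n),
\qquad
M_{n+1}=R=\begin{pmatrix}1\\-1\\0\end{pmatrix}\begin{pmatrix}[u_h]&[v_h]&1\end{pmatrix}.
$$

For $1\le i\le n$ we have $([u],[v],1)\,M_i=([uu_i],[vv_i],1)$. So (1) gives, for $k\ge0$ and $i_1,\dots,i_k\in\{1,\dots,n\}$,

$$
R\,M_{i_1}\cdots M_{i_k}\,R=\big([u_hu_{i_1}\cdots u_{i_k}]-[v_hv_{i_1}\cdots v_{i_k}]\big)\,R. \tag{4}
$$

A solution beginning with $h$ thus yields a zero product. Conversely, let $X$ be a zero product of $M_0,\dots,M_{n+1}$. Repeated use of (4) expresses $0=RXR$ as $R$ times a product of such differences. As $R\ne0$, one difference vanishes, which gives a solution beginning with $h$.

It remains to find $B$ such that $(E,B)$ is mortal exactly when $\{M_0,\dots,M_{n+1}\}$ is. We use $3\times3$ blocks, with indices modulo $n+2$. Let $T$ be the cyclic shift, with $I$ in the positions $(j,j+1)$ and zeros elsewhere, and put

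$$
Q=\begin{pmatrix}I&&&\\M_1&I&&\\\vdots&&\ddots&\\M_{n+1}&&&I\end{pmatrix},
\qquad B=Q^{-1}TQ .
$$

The inverse of $Q$ is obtained by changing the signs of $M_1,\dots,M_{n+1}$, so $B$ is an integer matrix. The top block row of $Q^{-1}$ is $(I,0,\dots,0)$. Hence the upper left block of $B^k=Q^{-1}T^kQ$ is that of $T^kQ$, namely $M_k$. Since $E^2=E$, it follows that

$$
EB^{k_1}EB^{k_2}E\cdots B^{k_r}E=\operatorname{diag}(M_{k_1}M_{k_2}\cdots M_{k_r},0,\dots,0) \tag{5}
$$

for all $r\ge1$ and $k_1,\dots,k_r\ge0$. Thus a zero product of the $M_i$ gives a zero product of $E$ and $B$. Conversely, if $X$ is a zero product of $E$ and $B$, then $EXE$ has the form (5) and gives a zero product of the $M_i$. ∎

**Theorem 2.** *Suppose that Post's correspondence problem is undecidable for $n_p$ pairs of words. Fix $K>0$, $0\le L<1$ and a nontrivial distribution $P$. Let $\rho$ be any function satisfying $\underline\rho(\Sigma)\le\rho(\Sigma)\le\rho_P(\Sigma)$ for all pairs $\Sigma$.*

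1. *For each $d\ge3n_p+6$, and in particular for $d=6n_p+7$, there is no $(K,L)$-approximation algorithm for $\rho$ on pairs of $d\times d$ integer matrices of which one is diagonal.*
2. *Unless P = NP, there is no polynomial-time $(K,L)$-approximation algorithm for $\rho$ on pairs of $\{0,1\}$ matrices.*

**Proof.** By increasing $K$ we may assume that it is an integer. Fix an integer $c>2K/(1-L)$, and let $J_c$ be the $c\times c$ matrix of ones. Given an integer pair $\Sigma=(A_0,A_1)$, put

$$
\Sigma'=(cA_0,\,cA_1)\ \text{ in part 1},
\qquad
\Sigma'=(A_0\otimes J_c,\,A_1\otimes J_c)\ \text{ in part 2}.
$$

The first operation preserves size and diagonal form, and the second preserves $\{0,1\}$ entries. The product over $\Sigma'$ along a word $w$ of length $k$ is $c^kA_w$ or $c^{k-1}A_w\otimes J_c$, respectively.

If $\Sigma$ is mortal, a random product over $\Sigma'$ of any sufficiently large length vanishes with positive probability. Then $\rho_P(\Sigma')=0$, so $\rho(\Sigma')=0$ and $\rho^*(\Sigma')\le K$. If $\Sigma$ is not mortal, every $A_w$ is a nonzero integer matrix and has norm at least $1$. Then $\rho(\Sigma')\ge\underline\rho(\Sigma')\ge c$, and $\rho^*(\Sigma')\ge(1-L)c-K>K$. Comparing $\rho^*(\Sigma')$ with $K$ therefore decides whether $\Sigma$ is mortal.

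For part 1, take the pairs of Proposition 2 for $h=1,\dots,n_p$, and border them with zero rows and columns to reach size $d$. This does not affect mortality. Applying the test to these $n_p$ pairs would decide the correspondence problem.

For part 2, take a formula in conjunctive normal form with $m$ clauses and variables $x_1,\dots,x_n$. Let $Z_j(b)$ be the set of clauses satisfied by setting $x_j=b$. Then $f(x)$ counts the clauses that $x$ fails to satisfy, so the pair of Proposition 1 is mortal exactly when the formula is satisfiable. Since $c$ is a constant, the test would decide SAT in polynomial time. ∎

**Remarks.** 1. The value $n_p=7$ used in [TB1] now gives size 27 in place of 49. Neary [N] proved undecidability for five pairs (see also [H]), which gives size 21. The four-pair result in the preprint [HS] gives size 18.

2. The encoding of words by the matrices $M_1,\dots,M_n$ is Paterson's [P]. The use of a single rank-one matrix, and the splitting of an instance according to its first index, follow [CHHN, Lemma 6 and Proposition 8]. Packing a family into a pair with a cyclic shift comes from [BT] and [CK]. Our adjustment is to place $I$ at the head of the family and put the whole family into the change of basis $Q$, which lets the other matrix be the fixed projection $E$.

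3. Scaling by $c$ to turn mortality into a gap is the idea of [TB1]. Scaling does not preserve $\{0,1\}$ entries, so in part 2 we replace each coordinate by $c$ copies. Such splitting is a familiar way to remove integer weights; see, for example, [JB].

4. As in [TB1], one extra coordinate removes any reliance on the value $\lambda=-\infty$. Replace each matrix $A$ of $\Sigma'$ by $\operatorname{diag}(A,1)$. Products of length $k$ then have norm between $1$ and $C^k$ for some constant $C$. In the mortal case the norm is $1$ as soon as the random word contains a fixed word with zero product, an event whose probability tends to one. Hence $\underline\rho=\rho=\rho_P=1$. In the other case we still have $\rho\ge c$. Taking $c>(2K+2)/(1-L)$ and the threshold $K+2$ proves both parts of Theorem 2 for inputs with $\rho\ge1$, with $d\ge3n_p+7$ in part 1. This still includes $d=6n_p+7$.
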